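# Worst-case false alarm rate of the robust shrinkage detector with contaminated secondary data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shrinkage Fixed-Point Estimator (FPE) of Pascal, Chitour and Quek is used in adaptive detection partly because it seems to withstand contaminated secondary data. Yet in dimension $m$, with shrinkage parameter $\beta$, a fraction of about $1/d$ of outliers destroys it, where $d=(1-\beta)m$. This paper asks how much contamination the *false alarm rate* of the detector can withstand. Suppose that $n$ of the $N$ secondary data are clean and that the others are chosen by an adversary who sees them. We prove that the false alarm rate of the Adaptive Normalized Matched Filter can be controlled, uniformly over the clutter covariance and the outliers, if and only if
$$n>d+(1-d/N)\lfloor N/d\rfloor .$$
The outliers may therefore form a large majority. As $N\to\infty$ with $D=nd/N$ a fixed integer, the worst-case false alarm probability at a threshold $\eta>2/D$ tends to $(1-\eta)^{D-1}$. We also give finite-sample bounds whose constants do not depend on $m$. Finally, we show that for a suitable $\beta$, no covariance estimator achieves a false alarm exponent of larger order.

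## I. Introduction

An adaptive radar detector learns the clutter covariance matrix from secondary data and compares a whitened statistic with a threshold. In practice, the secondary data are often impulsive, scarce, and contaminated by targets or by clutter of another type. Tyler's estimator, or FPE [2], [3], deals with the first difficulty. Shrinkage versions were introduced in [4], [5] to deal with the second. Pascal, Chitour and Quek [1] determined when the unnormalized shrinkage FPE exists and showed that the trace of its inverse equals the dimension. Existence conditions for data that are not in general position are given in [6], [7].

The third difficulty appears in the Space-Time Adaptive Processing (STAP) experiment of [1]. Two targets are left in the secondary data, and the good behaviour of the Adaptive Normalized Matched Filter (ANMF) [8] is attributed to the robustness of the estimator. Classical robustness theory supports this only for very few outliers. The breakdown point of the FPE is at most $1/m$ [9]. The shrinkage FPE cannot break down if $d=(1-\beta)m<1$ [10], but otherwise it ceases to exist once more than $N/d$ samples are collinear [6].

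For clean data, the limiting false alarm probability of the regularized ANMF was obtained in [11], [12], when $m$ and $N$ grow proportionally and the normalized covariance has bounded norm. Optimal finite-sample error bounds for the FPE, also for clean data, are proved in [13]. Random matrix equivalents of M-estimators with outliers are derived in [14], [15], and particular models of mismatched or contaminated training data are studied for other detectors in [16], [17]. None of these works bounds the false alarm rate under arbitrary contamination.

This work determines that worst case. In the terminology of He, Simpson and Portnoy [18], it concerns the *level breakdown* of the test, as opposed to the breakdown of the estimator inside it. We find the exact number of clean samples required, the worst-case false alarm law, and a lower bound valid for every covariance estimator. To our knowledge, the uniformity over all covariance matrices is new for $\beta>0$ even without outliers. The counting of samples in subspaces used below comes from the existence and breakdown theory of the FPE [6], [7], [9], and it also underlies robust subspace recovery [19], [20].

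Section II introduces the model and Section III states and proves the results. Section IV evaluates them for the STAP configuration of [1], and Section V concludes. Three auxiliary propositions are proved in the appendices.

Throughout, $^H$ is the conjugate transpose, $\|\cdot\|$ the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. Hermitian matrices are compared in the positive semidefinite order. $\Pi_V$ is the orthogonal projector onto a subspace $V$, and $\mathcal{CN}(0,C)$ is the circular complex Gaussian law.

## II. Background

Let $x_1,\dots,x_N\in\mathbb C^m\setminus\{0\}$ and $\beta\in[0,1)$. Put
$$d=(1-\beta)m,\qquad \gamma=d/N,\qquad L=\lfloor N/d\rfloor,$$
and assume throughout that $1<d<N$. The shrinkage FPE is a positive definite solution of
$$\Sigma=\gamma\sum_{i=1}^N\frac{x_ix_i^H}{x_i^H\Sigma^{-1}x_i}+\beta I. \tag{1}$$
The data are in general position if any $\min(m,N)$ of them are linearly independent. In that case a solution exists. It is unique for $\beta>0$ ([1, Theorem III.1], [6, Theorem 3]) and unique up to scale for $\beta=0$ [2], [3].

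Set $K=\beta\Sigma^{-1}$ and $z_i=\Sigma^{-1/2}x_i/\|\Sigma^{-1/2}x_i\|$. Then (1) gives
$$\gamma\sum_{i=1}^N z_iz_i^H=I-K,\qquad 0\le K\le I,\qquad \operatorname{Tr}(I-K)=d. \tag{2}$$
For $\beta>0$, the last equality is the identity $\operatorname{Tr}\Sigma^{-1}=m$ of [1].

Given a steering vector $p\ne0$ and an observation $y$, the ANMF declares a target when
$$\Lambda=\frac{|p^H\Sigma^{-1}y|^2}{(p^H\Sigma^{-1}p)(y^H\Sigma^{-1}y)}$$
exceeds a threshold $\eta\in(0,1)$.

**Contamination model.** Let $1\le n\le N$ and $C>0$, and let $g_0,\dots,g_n$ be independent $\mathcal{CN}(0,I)$ vectors. The target-free observation and the clean secondary data are
$$y=C^{1/2}g_0,\qquad x_i=C^{1/2}g_i\quad(1\le i\le n).$$
Nonzero scalar textures cancel from (1) and from $\Lambda$, so this covers all centered complex elliptical clutter.

The outliers $x_{n+1},\dots,x_N$ are arbitrary nonzero random vectors, which may depend on $C$, on $p$ and on the clean secondary data. We require only that $(x_1,\dots,x_N)$ be independent of $y$ and that (1) have a solution almost surely. The second condition holds whenever each outlier carries independent white receiver noise, however weak. If there are several solutions, any one may be selected as a function of the secondary data.

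The quantity studied here is
$$P_n(\eta)=\sup_{C,\ p,\ \text{outliers}}\mathbb P(\Lambda>\eta).$$
For fixed $N$ it is nonincreasing in $n$, because an outlier may imitate a clean sample.

**Whitened form.** Put $g_i=C^{-1/2}x_i$ for all $i\le N$, $T=C^{-1}$ and $B=C^{1/2}\Sigma^{-1}C^{1/2}$. Equation (1) and the trace identity give
$$\gamma\sum_{i=1}^N\frac{B^{1/2}g_ig_i^HB^{1/2}}{g_i^HBg_i}+(m-d)\frac{B^{1/2}TB^{1/2}}{\operatorname{Tr}(BT)}=I. \tag{3}$$
Moreover $\Lambda=\Lambda_B(C^{-1/2}p,g_0)$, where
$$\Lambda_B(s,g)=\frac{|s^HBg|^2}{(s^HBs)(g^HBg)}.$$

## III. Main contribution

Define
$$D=\frac{nd}{N},\qquad n_*=d+(1-\gamma)L .$$
Note that $n_*<N$. The following observation explains the role of $D$.

**Proposition III.1.** *Whatever the outliers, every $s\neq0$ satisfies*
$$\frac1n\sum_{i=1}^n\Lambda_B(s,g_i)\le\frac1D .$$

*Proof.* Evaluate the quadratic form (3) at the unit vector $B^{1/2}s/\|B^{1/2}s\|$. The outliers and the shrinkage term contribute nonnegative amounts, which may be dropped. ∎

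Thus the outliers cannot make the detector respond strongly, on average, to the clean *training* data. The first theorem says exactly when this protection extends to a new observation.

**Theorem III.1.** *If $n\le n_*$, then $P_n(\eta)=1$ for every $\eta\in(0,1)$. If $n>n_*$, then $P_n(\eta)\to0$ as $\eta\to1$.*

The second theorem quantifies the protection. Recall that $(1-\eta)^{D-1}$ is the false alarm probability of the normalized matched filter in dimension $D$ with known covariance.

**Theorem III.2.**

1. *One always has $P_n(\eta)\ge(1-\eta)^{\lceil D\rceil-1}$.*
2. *For each $\theta\in(0,1)$ there is $c>0$, depending only on $\theta$, such that $d\le(1-\theta)n$ implies*
$$P_n(\eta)\le(1-\eta)^{cD-1}+c^{-1}e^{-cn}.$$
3. *For each $\delta\in(0,1)$ there is $c>0$, depending only on $\delta$, such that $d\le cn$ and $\eta\ge 2/((1-\delta)D)$ imply*
$$P_n(\eta)\le(1-\eta)^{(1-\delta)D-1}+e^{-cn}.$$

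*In particular, if $N\to\infty$ with $d$ and $n/N$ fixed, if $D$ is an integer and if $\eta>2/D$, then $P_n(\eta)\to(1-\eta)^{D-1}$.*

The third theorem concerns an arbitrary estimator $\widehat\Sigma$, meaning any measurable, permutation-invariant, positive definite function of $x_1,\dots,x_N$. Let $P_n(\eta;\widehat\Sigma)$ be the worst-case false alarm probability of the ANMF built with it.

**Theorem III.3.** *Let $\ell=\lfloor N/n\rfloor$ and $\rho=\lceil\min(m,n+1)/\ell\rceil$. Every estimator satisfies*
$$P_n(\eta;\widehat\Sigma)\ge\ell^{-1}(1-\eta)^{\rho-1}.$$

Remark III.1 compares these bounds. The proofs rest on three propositions.

For a nonzero matrix $B\ge0$, let $b_1\ge\dots\ge b_m$ be its eigenvalues and $u$ a unit eigenvector for $b_1$. With $g,g'$ independent $\mathcal{CN}(0,I)$ vectors, define
$$r(B)=\frac{\operatorname{Tr}B}{b_1},\qquad \mu(B)=\mathbb E\,\Lambda_B(u,g),\qquad \pi(B)=\mathbb P(\Lambda_B(g',g)>\eta).$$
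All three are invariant under scaling of $B$.

**Proposition III.2** (proved in Appendix A).

(a) *If $Bs\ne0$, then*
$$\mathbb P(\Lambda_B(s,g)>\eta)\le Q_B(\eta):=\prod_{j\ge2}\Big(1+\frac{\eta}{1-\eta}\frac{b_j}{b_1}\Big)^{-1}\le(1-\eta)^{r(B)-1}.$$
*The first inequality is an equality for $s=u$. Hence $\mu(B)=\int_0^1Q_B\le1/r(B)$.*

(b) *If $\mu(B)\le1/\Delta$ and $\eta\ge2/\Delta$, then $Q_B(\eta)\le(1-\eta)^{\Delta-1}$.*

(c) *The function $\pi$ is lower semicontinuous, and $\pi(B)\ge(1-\eta)^{\operatorname{rank}B-1}$.*

The next proposition describes how solutions of (3) can degenerate.

**Proposition III.3** (proved in Appendix B). *Let $g_i^\varepsilon$, $T^\varepsilon$ and $B^\varepsilon$ satisfy (3), with $g_i^\varepsilon\to g_i\ne0$ and $T^\varepsilon\to T_0\ne0$ as $\varepsilon\to0$. For a subspace $V$, put*
$$\omega(V)=\gamma\,\#\{i\le N:g_i\in V\}+(m-d)\,\mathbf 1\{\operatorname{range}T_0\subset V\}.$$
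*Let $B_0$ be a limit point of $B^\varepsilon/\|B^\varepsilon\|$, and let $W=\ker B_0$.*

(a) *One has $\omega(W)\ge\dim W$.*

(b) *If $\omega(W)=\dim W$, then $\omega(V)\le\dim V$ for every $V\supset W$. Equality requires every $g_i\notin V$ to be $B_0$-orthogonal to $V$. If $\beta>0$ and $\operatorname{range}T_0\not\subset V$, it requires the same of $\operatorname{range}T_0$.*

The last proposition transfers Proposition III.1 from the training data to a new observation.

**Proposition III.4** (proved in Appendix C). *The following hold for every $C$ and every choice of outliers.*

(a) *There is $c=c(\theta)>0$ such that, if $d\le(1-\theta)n$, then $r(B)\ge cD$ with probability at least $1-c^{-1}e^{-cn}$.*

(b) *There is $c=c(\delta)>0$ such that, if $d\le cn$, then $\mu(B)\le1/((1-\delta)D)$ with probability at least $1-e^{-cn}$.*

### A. Proof of Theorem III.1: case where $n>n_*$

By unitary equivariance we may take $C=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$ with $\lambda_1\ge\dots\ge\lambda_m$. Write $H_k=\operatorname{span}(e_1,\dots,e_k)$. Almost surely, for every $k$, the projections of $g_1,\dots,g_n$ onto $H_k$ are in general position in $H_k$. Fix such $g_1,\dots,g_n$.

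Let $\chi$ be the infimum of $b_2/b_1$ over all these matrices $C$, all outliers and all solutions of (1). It is a semialgebraic, hence measurable, function of $g_1,\dots,g_n$. Proposition III.2(a) gives
$$P_n(\eta)\le\mathbb E\Big(1+\frac{\eta\chi}{1-\eta}\Big)^{-1}.$$
By dominated convergence, it suffices to prove that $\chi>0$.

Suppose that $b_2/b_1\to0$ along a sequence. Rescaling $C$ does not change (1), so we may assume $b_1=1$. Put $R=\Sigma^{-1/2}C^{1/2}$, so that $B=R^HR$ and $z_i=Rg_i/\|Rg_i\|$. Along a subsequence, $R\to vu^H$ with $u,v$ unit vectors, $K\to K_0$, and each $\lambda_j$ has a limit in $[0,\infty]$. We claim that for some $k\ge1$,
$$u\in H_k,\qquad K_0^{1/2}H_k\subset\mathbb Cv. \tag{4}$$

If $\beta=0$, take $k=m$. If $\beta>0$, let $k$ be the number of $\lambda_j$ with nonzero limit, and use
$$Re_j=(\lambda_j/\beta)^{1/2}K^{1/2}e_j .$$
For $j>k$, this and $K\le I$ give $u_j=0$. For $j\le k$, it gives $K_0^{1/2}e_j\in\mathbb Cv$. This proves (4).

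Let $a$ be the number of indices $1\le i\le n$ with $u^Hg_i\ne0$. General position gives $n\le a+k-1$. For these $a$ indices $z_iz_i^H\to vv^H$, so (2) yields
$$\gamma a\le v^H(I-K_0)v\le1 .$$
In particular $a\le L$.

Next we show that $d\ge k-1+\gamma a$. If $K_0H_k=\{0\}$, then $d=\operatorname{Tr}(I-K_0)\ge k$, which suffices. Otherwise (4) shows that $v\in\operatorname{range}K_0$ and $\dim\ker K_0\ge k-1$. Since $v\perp\ker K_0$, we get $d\ge k-1+v^H(I-K_0)v$, which again suffices.

Consequently
$$n\le a+k-1\le d+(1-\gamma)a\le n_*,$$
a contradiction. ∎

### B. Proof of Theorem III.1: case where $n\le n_*$

We say that the outliers are *aimed at* a nonzero proper subspace $V$ if
$$g_i^\varepsilon=h_i+\varepsilon w_i\qquad(i>n).$$
Here, given the clean data, the $h_i$ are standard Gaussian in $V$, the $w_i$ are $\mathcal{CN}(0,I)$, and all are independent. For $\varepsilon>0$ the data are almost surely in general position, so (1) has a solution.

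We will use the following fact three times.

**(G)** Consider a finite family made of vectors in general position in $V$, together with independent $\mathcal{CN}(0,I)$ vectors that are independent of $V$ and of the former vectors. Almost surely, every proper subspace $W\not\supset V$ contains at most $\dim W$ members of the family.

Indeed, $W$ contains fewer than $\dim V$ vectors of the first kind, so these are linearly independent. Adding Gaussian vectors almost surely preserves independence, up to a total of $m$ vectors.

Put $j=\lfloor d\rfloor$. By monotonicity it suffices to treat $n=\lfloor n_*\rfloor$. This equals $j+L-1$ if $d-j<\gamma L$, and $j+L$ otherwise. Fix any $p\ne0$.

**First construction: $n=j+L-1$.** Choose a subspace $U\perp p$ of dimension $m-j$. Take $T^\varepsilon=\Pi_U+\varepsilon I$ if $\beta>0$, and $T^\varepsilon=I$ if $\beta=0$, in which case $U=\{0\}$. In both cases $C^{-1/2}p$ is proportional to $p$. Aim the outliers at the hyperplane
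$$V=U+\operatorname{span}(g_1,\dots,g_{j-1}).$$
Exactly $L$ limiting samples lie outside $V$, so $\omega(V)=m-\gamma L\ge m-1$.

Let $W$ be as in Proposition III.3, and suppose that $W\ne V$. Apply (G) to the limiting samples together with a basis of $U$. Since $m-d\le\dim U$, we obtain
$$\omega(W)\le\begin{cases}\dim U+\gamma(\dim W-\dim U)&\text{if }U\subset W,\\ \gamma\dim W&\text{otherwise.}\end{cases}$$
As $\gamma<1$, Proposition III.3(a) forces $W\in\{\{0\},U\}$ and $\omega(W)=\dim W$.

Part (b) then gives $\omega(V)=m-1$. Hence $\gamma L=1$ and $L\ge2$. Also, $g_j$ and $g_{j+1}$ are both $B_0$-orthogonal to the hyperplane $V$, so they are linearly dependent modulo $W$. This has probability zero, because $W$ is one of two fixed subspaces and has codimension at least two.

Therefore $B^\varepsilon/\|B^\varepsilon\|\to\Pi_{V^\perp}$, which has rank one. Almost surely neither $p$ nor $g_0$ lies in $V$, so $\Lambda\to1$.

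**Second construction: $n=j+L$ and $d-j\ge\gamma L$.** Here $d$ is not an integer, so $\beta>0$ and $j+1\le m$. Fix $C$ and aim the outliers at $V=\operatorname{span}(g_1,\dots,g_j)$. Then $\omega(V)=d-\gamma L\ge j$.

A proper subspace $W\supsetneq V$ has $\omega(W)\le d<\dim W$. By (G), a proper subspace $W\not\supset V$ has $\omega(W)\le\gamma\dim W$. So $\ker B_0$ is either $V$ or $\{0\}$. In the latter case, Proposition III.3(b) would make $\operatorname{range}T=\mathbb C^m$ orthogonal to $V$ for the positive definite form $B_0$, which is impossible.

Since $\operatorname{Tr}K=m-d>0$, every limit point $K_0$ of $K$ is nonzero, and its kernel is $X=\operatorname{span}(x_1,\dots,x_j)$. By (2), its other eigenvalues lie in $[j+1-d,\,1]$. The identity
$$1-\Lambda=\min_{a\in\mathbb C}\frac{(y-ap)^HK(y-ap)}{y^HKy}$$
now gives
$$\limsup_{\varepsilon\to0}\,(1-\Lambda)\le\frac{\operatorname{dist}(y,X+\mathbb Cp)^2}{(j+1-d)\operatorname{dist}(y,X)^2}. \tag{5}$$

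Choose $C=\Pi_H+\kappa I$, where $p\in H$ and $\dim H=j+1$. As $\kappa\to0$, the vectors $x_1,\dots,x_j,p$ almost surely converge to a basis of $H$. Meanwhile $y$ converges to a vector of $H$ outside the limit of $X$. The right side of (5) therefore tends to zero, and $P_n(\eta)=1$. ∎

### C. Proof of Theorem III.2

For items 2 and 3, condition on the secondary data and combine Propositions III.2 and III.4.

For item 1, put $\rho=\lceil D\rceil$. Drawing $p$ from $\mathcal{CN}(0,C)$, independently of the data, shows that $P_n(\eta)\ge\mathbb E\,\pi(B)$ for every $C$ and every choice of outliers. If $\rho=m$, Proposition III.2(c) completes the proof.

Otherwise, fix a subspace $U$ of dimension $m-\rho$, take $T^\varepsilon=\Pi_U+\varepsilon I$, and aim the outliers at $U$. Then $\omega(U)=m-D\ge\dim U$. By (G) and Proposition III.3(a), $\ker B_0$ either contains $U$ or equals $\{0\}$.

In the latter case, part (b) gives $D=\rho$ and places all $n>\rho$ clean samples in a subspace of dimension $\rho<m$. This has probability zero. So every limit point $B_0$ has rank at most $\rho$. Proposition III.2(c) and Fatou's lemma give item 1. ∎

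### D. Proof of Theorem III.3

As in list-decodable learning [21], we construct $\ell$ groups of $n$ samples, any one of which could be the clean group.

Let $\nu=\min(m,n+1)$ and $0<\varepsilon<1$. Let $E$ be a uniformly random subspace of dimension $\nu$. The first group consists of $x_i=C_1^{1/2}g_i$, $1\le i\le n$, with $C_1=\Pi_E+\varepsilon^2I$. Neither $E$ nor the $g_i$ depend on $\varepsilon$.

Put $H=\operatorname{span}(x_1,\dots,x_{\nu-\rho})$. Since $\nu-\rho\le(\ell-1)\rho$, Gram–Schmidt splits $H$ into orthogonal subspaces $H_2,\dots,H_\ell$ of dimension at most $\rho$, some possibly zero. For $a\ge2$, draw group $a$ from $\mathcal{CN}(0,C_a)$ with fresh Gaussian vectors, where $C_a=\Pi_{H_a}+\varepsilon^2I$. Draw any remaining samples independently from $\mathcal{CN}(0,I)$.

Conditionally on $C_a$, group $a$ is a clean sample with covariance $C_a$, and the other samples are admissible outliers. Put $J=\widehat\Sigma^{-1}/\|\widehat\Sigma^{-1}\|$ and $R_a=J^{1/2}C_a^{1/2}$. Randomizing $p$ as in Subsection C and averaging over $a$ gives
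$$P_n(\eta;\widehat\Sigma)\ge\frac1\ell\,\mathbb E\sum_{a=1}^\ell\pi(R_a^HR_a).$$
If $\rho=m$, Proposition III.2(c) completes the proof. Otherwise, by the same proposition and compactness, it suffices to prove that
$$\min_a\frac{s_{\rho+1}(R_a)}{s_1(R_a)}\longrightarrow0\quad\text{in probability as }\varepsilon\to0, \tag{6}$$
where $s_1\ge s_2\ge\cdots$ denote singular values.

Suppose first that $\|J^{1/2}\Pi_{H_a}\|\ge\sqrt\varepsilon$ for some $a\ge2$. Since $R_a$ has norm at most $\varepsilon$ on $H_a^\perp$, the corresponding ratio in (6) is at most $\sqrt\varepsilon$.

Otherwise $\|J^{1/2}\Pi_H\|\le\sqrt{\ell\varepsilon}$. Then $R_1$ has norm at most $\sqrt{2\ell\varepsilon}$ on $\operatorname{span}(g_1,\dots,g_{\nu-\rho})$ and at most $\varepsilon$ on $E^\perp$. These two subspaces do not depend on $\varepsilon$, and their sum is almost surely direct, of codimension $\rho$. Hence $s_{\rho+1}(R_1)\le Z\sqrt\varepsilon$ for a finite random variable $Z$ that does not depend on $\varepsilon$.

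It remains to bound $s_1(R_1)$ away from zero in probability. Let $v$ be a unit vector with $Jv=v$, chosen as a function of the data. Then $s_1(R_1)\ge\|\Pi_Ev\|$, which settles the case $\nu=m$.

If $\nu=n+1<m$, put $F=\operatorname{span}(x_1,\dots,x_n)$. Almost surely $\|\Pi_F(I-\Pi_E)\|\to0$, so
$$\|\Pi_Ev\|\ge\|\Pi_Fv\|-o(1).$$
Also, the conditional law of $E$ given all the data is invariant under the unitary maps that fix $F$ pointwise. The line $E\cap F^\perp$ is therefore conditionally uniform in $F^\perp$. This gives
$$\|\Pi_Ev\|\ge|\zeta|\,\|\Pi_{F^\perp}v\|,$$
where $\zeta$ is distributed as a coordinate of a uniform unit vector of $\mathbb C^{m-n}$. Together, the two bounds give $s_1(R_1)\ge|\zeta|/\sqrt2-o(1)$, and (6) follows. ∎

**Remark III.1.**

- *Optimality.* Let $n\ge3$ and $D_0=n\min(m,n)/N$. Since $\rho-1\le\min(m,n)/\ell\le2D_0$, every estimator satisfies
$$P_n(\eta;\widehat\Sigma)\ge(n/N)(1-\eta)^{2D_0}.$$
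The shrinkage FPE with $d=\min(m,n/2)$ satisfies, for an absolute constant $c>0$,
$$P_n(\eta)\le(1-\eta)^{cD_0-1}+c^{-1}e^{-cn}.$$
For fixed $\eta$ and $D_0\gg1+\log(N/n)$, the best achievable value of $-\log P_n$ is thus of order $D_0$, and the shrinkage FPE attains this order. When $n\le m$, shrinkage is necessary: for $\beta=0$, either the FPE is undefined or $P_n\equiv1$.

- *Phase transition.* Suppose that $N\to\infty$ and that $n/N$ and $d/N$ have limits in $(0,1)$. If the first limit is the smaller, then eventually $P_n\equiv1$. If it is the larger, then $P_n(\eta)$ is exponentially small in $N$ for each fixed $\eta$. The dividing condition $\beta>1-n/m$ is the existence condition of [1], with $N$ replaced by the number of clean samples.

- *Sample covariance matrix.* Take $m-1$ outliers of growing amplitude along an orthonormal basis of $p^\perp$. The inverse of the sample covariance matrix, with or without a fixed diagonal loading, tends to a multiple of $pp^H$. Hence $\Lambda\to1$, however large $N$ is.

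- *Detection probability.* The theorems concern false alarms only. They do not prevent outliers aligned with $p$ from masking a weak target.

## IV. Application to the STAP configuration

The experiment of [1] has $m=256$ and $N=400$ or $200$, and the best clutter rejection is reported for $\beta$ around $0.7$ to $0.8$. The table evaluates Theorem III.1 for these parameters. Its entries come from the formulas and involve no simulation.

The fourth column is $L+1$. By (2), this many collinear outliers leave (1) without a solution. The last column is the largest number of outliers for which the false alarm rate can still be controlled.

| $N$ | $\beta$ | $d$ | Outliers sufficient to destroy the estimator | $n_*$ | Outliers tolerated by the false alarm rate |
|---|---|---|---|---|---|
| 400 | 0 | 256 | 2 | 256.36 | 143 |
| 400 | 0.7 | 76.8 | 6 | 80.84 | 319 |
| 400 | 0.8 | 51.2 | 8 | 57.30 | 342 |
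| 200 | 0.7 | 76.8 | 3 | 78.03 | 121 |
| 200 | 0.8 | 51.2 | 4 | 53.43 | 146 |

Theorem III.2 also provides a threshold that requires no knowledge of the clutter. As $N\to\infty$ with $d$ and $n/N$ fixed, the choice
$$\eta=1-\alpha^{1/(D-1)}$$
guarantees the level $\alpha$, provided that $D>2$ and $\eta>2/D$. For $\beta=0.8$ and $\alpha=10^{-3}$, this gives $\eta\approx0.129$ with clean data and $\eta\approx0.245$ when half the data are arbitrary. These are large-sample values. The constants in Theorem III.2 are not sharp enough to certify them at $N=400$.

## V. Conclusion

The false alarm rate of the ANMF built with the shrinkage FPE is far more robust than the estimator itself. It can be controlled exactly when more than $d+(1-d/N)\lfloor N/d\rfloor$ secondary data are clean. For large samples, shrinkage and contamination together reduce the dimension in the classical false alarm law, in the worst case, from $m$ to $(n/N)(1-\beta)m$. For a suitable $\beta$, the resulting exponent has the best order achievable by any covariance estimator. The sharp constant when $d$ is proportional to $n$ remains open.

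## Appendix A. Proof of Proposition III.2

**(a)** The event $\Lambda_B(s,g)>\eta$ reads $g^HMg>0$, where
$$M=\frac{Bss^HB}{s^HBs}-\eta B.$$
Since $M\le(1-\eta)B$, its largest eigenvalue is at most $(1-\eta)b_1$. By rank-one interlacing, its other eigenvalues, in increasing order, are at most $-\eta b_2,\dots,-\eta b_m$. All these bounds are equalities for $s=u$.

With $\xi_j$ independent standard exponential variables, the probability is therefore at most
$$\mathbb P\Big((1-\eta)b_1\xi_1>\eta\sum_{j\ge2}b_j\xi_j\Big)=Q_B(\eta).$$
The second inequality follows from $1+at\ge(1+t)^a$ for $a\in[0,1]$ and $t\ge0$.

**(b)** The assumptions imply $\Delta>2$. Put $a_j=b_j/b_1$ and
$$\psi(t)=-\log Q_B(1-e^{-t})=\sum_{j\ge2}\log(1-a_j+a_je^t).$$
Then $\psi'(t)=f(e^t)$, where $f(x)=\sum_{j\ge2}a_jx/(1-a_j+a_jx)$ is nondecreasing and concave.

Let $S$ be exponential with mean $1/\Delta$. We have
$$1\ge\Delta\mu(B)=\mathbb E\,e^{(\Delta-1)S-\psi(S)}.$$
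Jensen's inequality gives $\mathbb E\psi(S)\ge(\Delta-1)/\Delta$. Integration by parts then gives $\mathbb E\psi'(S)\ge\Delta-1$.

Let $t_0=-\log(1-\eta)$, and let $U$ be uniform on $[0,t_0]$. The function
$$k(t)=\mathbb P(U>t)-\mathbb P(S>t)$$
vanishes at $0$, is concave on $[0,t_0]$, and is negative on $[t_0,\infty)$. So there is $t_1\ge0$ such that $k\ge0$ before $t_1$ and $k\le0$ after it. Since $f'$ is nonincreasing,
$$\mathbb E\psi'(U)-\mathbb E\psi'(S)=\int_0^\infty f'(e^t)e^tk(t)\,dt\ge f'(e^{t_1})\big(\mathbb Ee^U-\mathbb Ee^S\big).$$
The right side is nonnegative, because
$$\mathbb Ee^U\ge e^{t_0/2}=(1-\eta)^{-1/2}\ge(1-\eta/2)^{-1}\ge\frac{\Delta}{\Delta-1}=\mathbb Ee^S .$$
Hence $\psi(t_0)=t_0\,\mathbb E\psi'(U)\ge(\Delta-1)t_0$, as required.

**(c)** Lower semicontinuity follows from Fatou's lemma. For the inequality, restrict to the range of $B$, so that $B$ is positive definite of size $\rho=\operatorname{rank}B$. The case $\rho=1$ is trivial.

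Put $G=[g'\ g]$, $\Gamma=G^HBG$ and $w=4\det\Gamma/(\operatorname{Tr}\Gamma)^2$. The law of $\Gamma$ is invariant under unitary conjugation. Its diagonal entries can therefore be written $\frac12(1\pm\zeta\sqrt{1-w})\operatorname{Tr}\Gamma$, with $\zeta$ uniform on $[-1,1]$ and independent of the spectrum. Thus
$$1-\Lambda_B(g',g)=\frac{\det\Gamma}{\Gamma_{11}\Gamma_{22}}=\Big(\zeta^2+\frac{1-\zeta^2}{w}\Big)^{-1},$$
which increases with $w$. Since $\pi(I)=(1-\eta)^{\rho-1}$, it suffices to show that $w$ is stochastically largest when $B=I$. This is the unbiasedness of the sphericity test [22], whose proof we recall in the present setting.

In the polar decomposition $G=VS^{1/2}$, the factor $V$ is independent of the Wishart matrix $S=G^HG$. Condition on $A=V^HBV$ and rescale it to have determinant one. With $Y=S/\sqrt{\det S}$, we have
$$w=\frac{4}{\big(\operatorname{Tr}(A^{1/2}YA^{1/2})\big)^2}.$$

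The $2\times2$ positive definite matrices of determinant one carry a measure that is invariant under congruence by $SL_2(\mathbb C)$. With respect to it, $Y$ has density proportional to $(\operatorname{Tr}Y)^{-2\rho}$. The sets $\{\operatorname{Tr}Y\le t\}$ and $\{\operatorname{Tr}(A^{1/2}YA^{1/2})\le t\}$ have the same finite measure. The first is a superlevel set of the density, so its probability is at least that of the second. ∎

## Appendix B. Proof of Proposition III.3

Equation (3) expresses $I$ as a weighted sum of positive semidefinite matrices of trace one, with total weight $m$. Consider the terms that are not counted in $\omega(W)$. Along the subsequence defining $B_0$, and after normalizing $B^\varepsilon$, their denominators have positive limits. These terms therefore converge to trace-one matrices supported on $W^\perp$.

The weighted sum $S$ of these limits satisfies $S\le\Pi_{W^\perp}$ and $\operatorname{Tr}S=m-\omega(W)$. This proves (a).

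If $\omega(W)=\dim W$, then $S=\Pi_{W^\perp}$. Given $V\supset W$, let $P$ be the projector onto the orthogonal complement of $B_0^{1/2}V$ in $W^\perp$. Then $\operatorname{Tr}(PS)=m-\dim V$.

The terms counted in $\omega(V)$ contribute nothing to this trace. Each remaining term contributes at most its weight, and a term of positive weight attains this only if it is supported on the range of $P$. Hence $m-\dim V\le m-\omega(V)$, with the stated conditions for equality. ∎

## Appendix C. Proof of Proposition III.4

Take $C=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_m)$, and put $k=\lceil d\rceil$ and $\sigma=\sum_{j>k}\lambda_j$. By (2), the matrix $A=B/\operatorname{Tr}B$ belongs to the deterministic class
$$\mathcal A=\Big\{\frac{C^{1/2}KC^{1/2}}{\operatorname{Tr}(KC)}:\ 0<K\le I,\ \operatorname{Tr}(I-K)\le d\Big\}.$$
For $\beta=0$, take for $K$ a small positive multiple of $\Sigma^{-1}$.

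The diagonal entries of $I-K$ lie in $[0,1]$ and sum to at most $k$. Hence $\operatorname{Tr}(KC)\ge\sigma$, and so $\sigma A\le C$. If $u$ is a top unit eigenvector of $A$ and $r=r(A)$, then $uu^H/r\le A$. It follows that
$$\sigma\,u^HC^{-1}u\le r. \tag{7}$$
With $q_i=g_i^HAg_i$, Proposition III.1 applied to $s=u$ gives
$$\gamma\sum_{i=1}^n\frac{|u^Hg_i|^2}{q_i}\le r. \tag{8}$$
The events constructed below depend only on $C$ and $g_1,\dots,g_n$, so they serve for all outliers at once. Terms involving an empty block of coordinates are to be omitted.

### Proof of (a)

Here all constants depend only on $\theta$. By decreasing $c$, we may assume $n\ge8/\theta$. Let
$$k'=\min\big(m,\lfloor(1-\theta/2)n\rfloor\big).$$
If $k'<m$, then $k'-k\ge\theta n/4$, and therefore $\lambda_{k'+1}\le4\sigma/(\theta n)$.

One prime will denote the first $k'$ coordinates and two primes the others. Let $G=[g_1\cdots g_n]$ and $Y=(C''/\sigma)^{1/2}G''$. The covariance of a column of $Y$ has trace at most $1$ and norm at most $4/(\theta n)$. We claim that, outside an event of probability at most $c^{-1}e^{-cn}$,
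$$\|G'\|\le3\sqrt n,\qquad\|Y\|_F\le2\sqrt n,\qquad\|Y\|\le c_1, \tag{9}$$
$$\|G'^Hw\|_1\ge c_2n\|w\|\quad\text{for all }w\in\mathbb C^{k'}. \tag{10}$$

The bounds (9) follow from Gaussian concentration and Chevet's inequality [23]. Applied to real and imaginary parts, the latter bounds the expected norm of a matrix with $n$ independent $\mathcal{CN}(0,M)$ columns by $\sqrt2\,(\sqrt{\operatorname{Tr}M}+\sqrt{n\|M\|})$.

For (10) we use the usual net argument. For a fixed unit vector $w$ and $0<t<1$, one has $\mathbb Ee^{-|w^Hg_i'|/t}\le2t^2$. Hence
$$\mathbb P(\|G'^Hw\|_1\le tn)\le(2et^2)^n .$$
The unit sphere of $\mathbb C^{k'}$ has a $(t/6)$-net with at most $(13/t)^{(2-\theta)n}$ points. For small $t=t(\theta)$, the union bound over this net is at most $e^{-n}$. When $\|G'\|\le3\sqrt n$, passing from the net to the sphere loses at most $tn/2$. This proves (10) with $c_2=t/2$.

Now assume (9) and (10). Since $\operatorname{Tr}A=1$ and $\sigma A\le C$,
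$$\Big(\sum_{i=1}^nq_i\Big)^{1/2}=\|A^{1/2}G\|_F\le\|G'\|+\|Y\|_F\le5\sqrt n .$$
By (7),
$$\|u''\|^2\le\frac{4r}{\theta n},\qquad\|G''^Hu''\|_1\le c_1\sqrt{nr}.$$
So there is $c_3>0$ such that $r\le c_3n$ implies $\|G^Hu\|_1\ge c_2n/2$. In that case, (8) and the Cauchy–Schwarz inequality give
$$r\ge\gamma\,\frac{\|G^Hu\|_1^2}{\sum_{i\le n}q_i}\ge\frac{c_2^2}{100}D .$$
Otherwise $r>c_3n\ge c_3D$. This proves (a). ∎

### Proof of (b)

If $r>D$, then $\mu(B)\le1/r<1/D$ by Proposition III.2(a). We may therefore suppose, by (7), that $u$ belongs to
$$\mathcal U=\{u:\ \|u\|=1,\ \sigma u^HC^{-1}u\le D\}.$$

**Truncation.** Fix $A\ge0$ of trace one, with eigenvalues $a_1\ge a_2\ge\cdots$ and top unit eigenvector $u$. For $g\sim\mathcal{CN}(0,I)$, put
$$\xi=|u^Hg|^2,\qquad q=g^HAg,\qquad X=\xi/q .$$
Then $\mu(A)=\mathbb EX/r(A)$. The Cauchy–Schwarz inequality gives
$$\mathbb EX\ge\frac{(\mathbb E\xi)^2}{\mathbb E(\xi q)}=\frac1{1+a_1}\ge\frac12 .$$

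Moreover, $\mathbb EX^2$ is bounded by an absolute constant. Indeed, $X\le4$ if $a_1\ge1/4$. Otherwise
$$\mathbb Ee^{-tq}=\prod_j(1+ta_j)^{-1}\le(1+t/4)^{-4}.$$
This bounds $\mathbb Eq^{-3}=\frac12\int_0^\infty t^2\,\mathbb Ee^{-tq}\,dt$, and Hölder's inequality then bounds $\mathbb EX^2$. In all cases we also have $\mathbb P(q\le t)\le e\,\mathbb Ee^{-q/t}\le et$.

For $M\ge1$, $h\in\mathbb C$ and $q\ge0$, define
$$F_M(h,q)=\frac{\min(|h|^2,M)}{q+1/M}.$$
This function is at most $M^2$ and is $3M^3$-Lipschitz. We always have $F_M(u^Hg,q)\le X$. Outside the event $\{\xi>M\}\cup\{q\le M^{-1/2}\}$, we also have $F_M(u^Hg,q)\ge X/(1+M^{-1/2})$. By the preceding bounds, we can choose $M$, depending only on $\delta$, so that
$$\mathbb EF_M(u^Hg,q)\ge\mathbb EX-\delta/6. \tag{11}$$

**Complexity of the two classes.** Let $\epsilon_i$ be independent random signs. We may assume $k\le n$. Subscript $1$ will denote the first $k$ coordinates and subscript $2$ the others.

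For $u\in\mathcal U$, we have $|u^Hg|\le\|(g)_1\|+\sqrt{D/\sigma}\,\|C_2^{1/2}(g)_2\|$. Hence
$$\mathbb E\sup_{u\in\mathcal U}\Big|\sum_{i=1}^n\epsilon_iu^Hg_i\Big|\le\sqrt n\,(\sqrt k+\sqrt D). \tag{12}$$

The corresponding bound for $\mathcal A$ uses a head–tail splitting, as in projection-cost preserving sketches [24]. Put $Z=\sum_{i\le n}\epsilon_ig_ig_i^H$ and $\widetilde Z=C_2^{1/2}Z_{22}C_2^{1/2}$. We have
$$\operatorname{Tr}(KC)\ge\sigma,\qquad\|C^{1/2}K\|_F^2\le\operatorname{Tr}(KC),\qquad\|I-K\|_F^2\le d .$$
Expand $\operatorname{Tr}(AZ)$ by blocks and write $K_{22}=I-(I-K)_{22}$. For every $A\in\mathcal A$, this gives
$$|\operatorname{Tr}(AZ)|\le\|Z_{11}\|+\frac{2\|C_2^{1/2}Z_{21}\|_F}{\sqrt\sigma}+\frac{|\operatorname{Tr}\widetilde Z|+\sqrt d\,\|\widetilde Z\|_F}{\sigma}.$$

A $1/4$-net and Bernstein's inequality give the standard bound $\mathbb E\|Z_{11}\|=O(\sqrt{nk})$ [23]. Direct computation gives
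$$\mathbb E\|C_2^{1/2}Z_{21}\|_F^2=nk\sigma,\qquad\mathbb E|\operatorname{Tr}\widetilde Z|^2=\mathbb E\|\widetilde Z\|_F^2\le2n\sigma^2 .$$
Since $k\le2d$, there is an absolute constant $c_4$ such that
$$\mathbb E\sup_{A\in\mathcal A}\Big|\sum_{i=1}^n\epsilon_ig_i^HAg_i\Big|\le c_4\sqrt{nd}. \tag{13}$$

**Uniform deviation.** Let
$$\Phi=\sup_{u\in\mathcal U,\,A\in\mathcal A}\Big[\mathbb EF_M(u^Hg,g^HAg)-\frac1n\sum_{i=1}^nF_M(u^Hg_i,g_i^HAg_i)\Big].$$
Maurer's contraction inequality [25] states that, for a $\kappa$-Lipschitz real function $F$ and a class of vector-valued functions $f=(f_l)$,
$$\mathbb E\sup_f\sum_i\epsilon_iF(f(g_i))\le\sqrt2\,\kappa\,\mathbb E\sup_f\sum_{i,l}\epsilon_{il}f_l(g_i),$$
where the $\epsilon_{il}$ are independent signs. Apply it, after symmetrization, to
$$f(g)=(\operatorname{Re}u^Hg,\ \operatorname{Im}u^Hg,\ g^HAg).$$
By (12) and (13), $\mathbb E\Phi\le c_5M^3\sqrt{d/n}$ with $c_5$ absolute. This is at most $\delta/6$ when $d/n$ is small enough in terms of $\delta$. The bounded differences inequality then gives $\Phi\le\delta/3$ with probability at least $1-\exp(-n\delta^2/(18M^4))$.

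On this event, (8), (11) and $\mathbb EX\ge1/2$ yield
$$\frac rD\ge\frac1n\sum_{i=1}^n\frac{|u^Hg_i|^2}{q_i}\ge\mathbb EX-\frac\delta2\ge(1-\delta)\,\mathbb EX=(1-\delta)\,r\,\mu(B),$$
where the expectation is over $g$ alone. Dividing by $r$ proves (b). ∎
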